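# Inverse Regression for Long-Lag Single-Index Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse regression recovers the index of a single-index model without estimating the link, provided that the predictors have linear conditional means given the index. For lagged values of a nonlinear time series this linearity condition has been regarded as unavailable, because its usual justification, elliptical symmetry, forces time reversibility. The Hall–Li theorem does not apply either, since the law of the predictors is generated by the index itself.

We determine when the condition holds asymptotically for single-index autoregressions that are stable in the small-gain sense. For lag filters of bounded gain, it holds uniformly over links and innovations if and only if the filter produces no echo: its feedback impulse responses and their autocorrelations must be small at every nonzero lag. Small coefficients alone do not suffice. For most filters with $q$ equally weighted lags among $p$, the error is of order at most $\sqrt{\log p/q}$, which is sharp up to the logarithm. Consequently, an ordinary Lasso autoregression estimates the index consistently from one path of length $n$, even when $p/n\to1$ and $q$ is nearly $n-p$. No mixing rate is assumed. For $p\le n/2$ and $\sqrt n\le q\le p^{1-c}$, its rate is minimax optimal.

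**Index words:** inverse regression, lag selection, Lasso, linearity condition, nonlinear autoregression, time reversibility

## 1 Introduction

The single-index autoregression

$$X_t=g(U_t)+\varepsilon_t,\qquad U_t=\sum_{j=1}^p\theta_jX_{t-j},\qquad \|\theta\|_2=1, \tag{1.1}$$

allows many lags to act through one unknown link $g$. Wang [20, Chapter 2] motivates high-dimensional single-index theory by such series, noting that the number of lags may approach the sample size $n$. The penalized spline theory developed there gives a consistent local minimizer when $p=n^\delta$ with $\delta<1/4$. It assumes a fixed geometric mixing rate for the predictor vectors. That assumption cannot hold uniformly in $p$ for lag vectors, because two such vectors less than $p$ steps apart share a coordinate.

For independent data there is a simpler route. If the predictors have linear conditional means given the index, then least squares [15] and sliced inverse regression [14] recover the index up to scale. For Gaussian predictors the Lasso does the same in high dimensions [19]. Xia et al. [23] and Wang [20] set this route aside for time series on the ground that elliptically distributed lags make a series reversible.

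Earlier results do not answer this objection. Brillinger [3] treats a nonlinear system with an external Gaussian input. Hall and Li [8] and Leeb [13] prove approximate linearity for most directions, but they fix the predictor law before choosing the direction. Goldstein and Wei [7] bound the bias for predictors with independent coordinates. Recent efficient estimators for index models [9, 12, 22] use independent observations. Lasso theory for time series [1, 21] estimates the best linear predictor without relating it to a nonlinear index. In control engineering, replacing a nonlinearity inside a feedback loop by its mean slope is a classical approximation, known as statistical linearization [2].

This article proves a quantitative linearity theorem for (1.1), with a converse. The obstruction is an *echo*: feedback can refocus many small lag effects onto a single lag. Without echoes the index is nearly Gaussian and inverse regression works, although the series itself can remain non-Gaussian. Most long filters have no echo.

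The proof uses Gaussian covariance and Poincaré inequalities, in the manner of Chatterjee [4]. Conditions on the entries of matrix powers also occur in the universality theory of message passing [6], where the matrices are conjugated by random signs and the number of iterations is fixed. Here the filter is deterministic and the feedback has infinite depth. We control it by a recursion that passes from feedback paths of length $k$ to paths of length at most $k/2$.

Section 2 introduces the echo coefficient and the estimator. Section 3 states the results, and Section 4 illustrates them. Assumptions and proofs are collected in Section 5, and Section 6 concludes.

## 2 Methodologies

### 2.1 Single-Index Autoregression

In (1.1), the innovations are independent with a common unknown law. The integer $p$ is an upper bound on the order, and $q$ is the number of nonzero coefficients. Put $\theta_j=0$ outside $1,\dots,p$ and $\theta(z)=\sum_j\theta_jz^j$. Let $B$ be a bound on the gain:

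$$\max_{|z|=1}|\theta(z)|\le B .$$

Necessarily $B\ge1$. We work under the small-gain condition $B\|g'\|_\infty\le\rho<1$ of Zames [24], and $(X_t)$ is the causal stationary solution given by Lemma 1.

The linearity condition says that $E(X_{-j}\mid U_0)$ is affine in $U_0$ for each $j\ge1$. Equivalently, for each test function $h$ there is a number $c$ for which

$$L(h,c)=\Big[\sum_{j\ge1}\operatorname{Cov}^2\{h(U_0)-cU_0,\;X_{-j}\}\Big]^{1/2}$$

vanishes. The sum runs over all past lags, so it covers every fitted order.

### 2.2 Echoes of the Lag Filter

Write $\theta^{*k}$ for the $k$-fold convolution of $\theta$. For real $|a|\le\rho/B$, define

$$\psi_a=\sum_{k\ge1}a^{k-1}\theta^{*k},\qquad R_a(j)=\sum_i\psi_{a,i}\,\psi_{a,i+j}.$$

For the linear link $g(u)=au$ and unit innovation variance, these are the impulse response and autocovariance of the index. Let $\|v\|_*=(\sum_{j\ne0}v_j^4)^{1/4}$. The *echo coefficient* is

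$$\kappa=\sup_{k\ge1}\Big(\frac{\sqrt\rho}{B}\Big)^{k-1}\|\theta^{*k}\|_4+\frac1B\sup_{|a|\le\rho/B}\|R_a\|_* . \tag{2.1}$$

It depends only on $\theta$, $B$ and $\rho$.

### 2.3 Estimation and Lag Selection

We observe $X_1,\dots,X_n$. Let $m=n-p$ and $\mathbf x_t=(X_{t-1},\dots,X_{t-p})^\top$. Choose a response transformation $T$, for example $T(y)=y$, and compute

$$(\hat b_0,\hat b)\in\arg\min_{b_0,b}\ \frac1{2m}\sum_{t=p+1}^n\{T(X_t)-b_0-b^\top\mathbf x_t\}^2+\lambda\|b\|_1 . \tag{2.2}$$

The index estimator is $\hat\theta=\hat b/\|\hat b\|_2$, and lags are ranked by $|\hat b_j|$. The program is convex and does not involve the link. The relevant scale factor is

$$\mu_T=E\{T'(X_0)g'(U_0)\}.$$

## 3 Main Results

Assumptions (A1)–(A3) are listed in Section 5.1. They involve $\rho$ and a smoothness bound $A$. Unless stated otherwise, constants depend only on these two numbers.

**Theorem 1** (Approximate linearity). *There are constants $c_0,C>0$ with the following property. Suppose (A1) and (A2) hold and $B\kappa\le c_0$. Then, for every $h\in C^2$ with $\|h''\|_\infty\le1$,*

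$$L\{h,Eh'(U_0)\}\le CB\kappa^2 .$$

*Moreover, the total variation distance between the law of $U_0$ and the normal law with the same mean and variance is at most $CB\kappa^2$.*

**Corollary 1.** *Under the conditions of Theorem 1, let $\Sigma=\operatorname{Cov}(\mathbf x_0)$.*

1. *If (A3) holds, then $\|\Sigma^{-1}\operatorname{Cov}\{\mathbf x_0,T(X_0)\}-\mu_T\theta\|_2\le C\kappa^2$.*
2. *If the innovations are standard normal and $|g|\le A$, there is a scalar function $c(\cdot)$ such that*
$$E\big\|\Sigma^{-1}\{E(\mathbf x_0\mid X_0)-E\mathbf x_0\}-c(X_0)\theta\big\|_2^2\le C\kappa^4 .$$

The second part is the property on which sliced inverse regression rests. The next theorem shows that echoes are the exact obstruction. Let $\Delta(\theta)$ be the supremum of $\min_cL(h,c)$ over all links and innovations satisfying (A1) and (A2) and all $h\in C^2$ with $\|h''\|_\infty\le1$.

**Theorem 2** (Necessary and sufficient condition). *Fix $\rho$, $A$ and $B$. For any sequence of unit filters with gain at most $B$, the following are equivalent:*

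*(a) $\Delta(\theta)\to0$;*

*(b) $\kappa\to0$;*

*(c) $\sup_{|a|\le\rho/B}\sup_{j\ge1}\{|\psi_{a,j}|+|R_a(j)|\}\to0$.*

Together with Theorem 1, the following result gives a Hall–Li theorem for autoregression.

**Theorem 3** (Most filters have no echo). *Let $p\ge2$, fix a unit vector $w\in\mathbb R^p$, and let $\theta_j=\pm w_j$ with independent fair signs. Put $B=C_1\sqrt{\log p}$, where $C_1$ is a large absolute constant. For every $t>1$, with probability at least $1-p^{-1}-t^{-4}$, the gain is at most $B$ and*

$$\kappa\le Ct\|w\|_4 .$$

**Remark 1.** For $q$ equal weights at arbitrary lags, with $q/\log^2p\to\infty$, we obtain $\Delta(\theta)=O_P(\sqrt{\log p/q})$. The exceptional filters do not depend on the link or the innovations. The power of $q$ is optimal. Indeed, $g=0$ and $h(u)=u^2/2$ give

$$\min_cL(h,c)^2=\tfrac14(E\varepsilon_0^3)^2\Big\{\|\theta\|_4^4-\Big(\sum_j\theta_j^3\Big)^2\Big\},$$

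which is of order $1/q$ for skewed innovations. Feedback therefore costs at most a factor $\sqrt{\log p}$ relative to independent predictors.

In the remaining results the whole model may depend on $n$, with $\rho$ and $A$ fixed.

**Theorem 4** (Estimation from one path). *Suppose (A1)–(A3) hold and $B\kappa\le c_0$. Let $\lambda\ge C_0\sqrt{\log n/m}$ for a large constant $C_0$, and assume*

$$(q+\kappa^4/\lambda^2)\log^4n=o(m).$$

*Then, with probability tending to one,*

$$\|\hat b-\mu_T\theta\|_2\le C(\lambda\sqrt q+\kappa^2).$$

Let $\mathcal F$ be the class of unit filters with at most $q$ nonzero entries, gain at most $B=C_1\sqrt{\log p}$, and $\kappa\le C_2q^{-1/4}$. Here $C_2$ is a large constant. By Theorem 3, $\mathcal F$ contains most equally weighted filters on any given $q$ lags.

**Corollary 2.** *Suppose (A1)–(A3) hold, $\theta\in\mathcal F$, and $|\mu_T|\ge c/B$ for a fixed $c>0$. Let $\log^3n=o(q)$, $q\log^4n=o(m)$ and $\lambda=C_0\sqrt{\log n/m}$.*

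1. *We have*
$$\min_\pm\|\hat\theta\pm\theta\|_2=O_P\Big\{B\Big(\sqrt{\frac{q\log n}{n-p}}+\frac1{\sqrt q}\Big)\Big\}=o_P(1).$$
*If the nonzero weights are $\pm q^{-1/2}$, the $q$ largest $|\hat b_j|$ select all but an $o_P(1)$ fraction of the active lags.*
2. *If also $p\le n/2$ and $\sqrt n\le q\le p^{1-c}$, this rate is minimax optimal over $\mathcal F$. It cannot be improved even when the link is known to be $\rho u/B$ and the innovations are standard normal.*

**Remark 2.** Only $n-p$ needs to exceed $q$ by logarithmic factors, so $p/n\to1$ is allowed. A lower bound on $|\mu_T|$ is the usual requirement for first-moment inverse regression. It is needed for independent Gaussian predictors as well.

## 4 Examples

### 4.1 Example 1: A Strong Signal Without Echoes

Let $\beta(z)=(2z-1)/(2-z)$, which has modulus one on the unit circle. Truncate the power series of $z\beta(z)^N$ at lag $10N$ and normalize it. Cauchy's estimate on $|z|=3/2$ bounds the $j$th coefficient of $\beta^N$ by $8^N(2/3)^j$. Thus the truncation error vanishes uniformly on the circle, and the gain tends to one.

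For fixed $k,l$, the function $\theta^k\bar\theta^{\,l}$ is uniformly close to $(z\beta^N)^{k-l}$ on the circle. The latter is constant if $k=l$. Otherwise its Fourier coefficients tend to zero uniformly, by van der Corput's lemma, because the second derivative of the phase of $\beta$ vanishes at only two points. Hence Theorem 2(c) holds for any fixed $B>1$. The linearity condition therefore holds in the limit for every fixed $C^2$ link with $\|g'\|_\infty<1$ and $g''$ bounded.

### 4.2 Example 2: Small Weights With an Echo

Follow a Rudin–Shapiro sequence of length $p/2$ by its reversal, and divide by $\sqrt p$. Every weight is $\pm p^{-1/2}$. The gain is at most $2$, since a Rudin–Shapiro polynomial with $N$ terms is bounded by $\sqrt{2N}$ on the circle. However,

$$(\theta*\theta)_{p+1}=\sum_j\theta_j^2=1.$$

By Theorem 2, $\Delta(\theta)$ stays away from zero as $p\to\infty$.

### 4.3 Example 3: A Sine Link

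The autoregression simulated in [20] has a sine link. Consider its stable version $g(u)=(\rho/B)\sin u$, with $T(y)=y$ and $B\kappa\le c_0$. Write $v=\operatorname{Var}U_0$, which is bounded by Lemma 1. Since $EU_0=\theta(1)Eg(U_0)$, the normal approximation in Theorem 1 gives $|EU_0|\le\rho|EU_0|+CB\kappa^2$. It follows that

$$\mu_T=(\rho/B)\{e^{-v/2}+O(B\kappa^2)\}.$$

Thus this nonmonotone link meets the signal condition of Corollary 2.

With the filters of Example 1 and normal innovations, $U_0$ is asymptotically normal. In contrast, $X_0$ stays away from normality, by Cramér's decomposition theorem. So the lag vector is not even approximately elliptical.

## 5 Proof of Theorems

### 5.1 Assumptions

Fix $0<\rho<1$ and $A\ge2$.

**(A1)** The unit filter $\theta$ has gain at most $B$. The link is $C^2$, with $B\|g'\|_\infty\le\rho$ and $B\|g''\|_\infty\le A$.

**(A2)** The innovations are $\varepsilon_t=\varphi(Z_t)$, where the $Z_t$ are independent standard normal variables, $E\varepsilon_t=0$, $\varphi\in C^2$, $A^{-1}\le\varphi'\le A$ and $|\varphi''|\le A$.

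**(A3)** The transformation $T$ is $C^2$, with $\|T'\|_\infty\le1$ and $\|T''\|_\infty\le1$.

**Remark 3.** Assumption (A2) permits skewed innovations, such as $\varphi(z)=z+(\cos z-e^{-1/2})/2$.

The usual contraction condition $\|g'\|_\infty\|\theta\|_1<1$, as in [5], limits the slope to $q^{-1/2}$ for equal weights. Assumption (A1) permits slopes of order $(\log p)^{-1/2}$ for random signs, and of order one in Example 1.

The threshold $\rho<1$ cannot be raised. Suppose $|a\theta(z_0)|>1$ with $|z_0|=1$. Substituting $z=z_0e^{y/d}$ and applying Hurwitz's theorem shows that $1-az^d\theta(z)$ has a zero inside the disc for some large $d$. The linear model with that delayed filter is explosive.

### 5.2 Preliminary Results

All gradients are taken with respect to the Gaussian variables. We use two standard facts for square-integrable functionals with square-integrable gradients. Let $W$ be an independent copy of $Z=(Z_t)$.

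First, Pisier's inequality [18] states that, for finite-dimensional $F$ and convex $\Lambda$,

$$E\Lambda(F-EF)\le E\Lambda\{\tfrac\pi2\nabla F(Z)W\}. \tag{5.1}$$

For scalar $F$ and $r\ge2$, it gives

$$\|F-EF\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla F\|_2\big\|_{L^r}. \tag{5.2}$$

Second, the Gaussian covariance identity [4, 16] states that

$$\operatorname{Cov}(F,G)=\int_0^1E\big\langle\nabla F(Z),\nabla G(\tau Z+\sqrt{1-\tau^2}\,W)\big\rangle\,d\tau. \tag{5.3}$$

The following matrices are indexed by $\mathbb Z$, and $\|\cdot\|$ is the operator norm:

$$\Theta_{ts}=\theta_{t-s},\qquad D=\operatorname{diag}\{g'(U_t)\},\qquad \Phi=\operatorname{diag}\{\varphi'(Z_t)\},$$

$$J^{(k)}=(\Theta D)^k\Theta,\qquad J=\sum_{k\ge0}J^{(k)},\qquad K=I+DJ=(I-D\Theta)^{-1}.$$

**Lemma 1.** *Under (A1) and (A2), equation (1.1) has a unique square-integrable solution in which $X_t$ is a fixed function of $(Z_t,Z_{t-1},\dots)$. The derivatives of $X$ and $U$ with respect to $Z$ are $K\Phi$ and $J\Phi$.*

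*The matrix $J^{(k)}$ is strictly lower triangular, $\|J^{(k)}\|\le B\rho^k$, and its rows and columns have Euclidean norm at most $\rho^k$. For every finitely supported $v$,*

$$C^{-1}\|v\|_2^2\le\operatorname{Var}\Big(\sum_tv_tX_t\Big)\le C\|v\|_2^2. \tag{5.4}$$

*Proof.* The backward shift $S$ is unitary on $L^2$, so $\|\theta(S)\|\le B$. Hence $F\mapsto\varphi(Z_0)+g\{\theta(S)F\}$ is a $\rho$-contraction on the square-integrable functions of $(Z_s)_{s\le0}$. Its fixed point is $X_0$.

Given the variables before time $s$, each later $X_t$ follows from a finite smooth recursion. Differentiating that recursion gives the stated derivatives. The norm bounds follow from $J^{(k)}=(\Theta D)^k\Theta=\Theta(D\Theta)^k$, since $\Theta$ has unit rows and columns and $\|D\|\,\|\Theta\|\le\rho$.

The upper bound in (5.4) follows from (5.2). For the lower bound, put

$$\xi_t=Z_t/\varphi'(Z_t)+\varphi''(Z_t)/\varphi'(Z_t)^2.$$

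These variables are independent and centered, with variance at most $C$. Gaussian integration by parts gives $\operatorname{Cov}(v^\top X,v^\top\xi)=Ev^\top Kv$. With $y=Kv$,

$$2v^\top Kv-\|v\|_2^2=\|y\|_2^2-\|D\Theta y\|_2^2\ge0.$$

The Cauchy–Schwarz inequality completes the proof. ∎

Each entry of $J^{(k)}$ is a polynomial in finitely many $g'(U_t)$. The series below and their derivatives converge geometrically, which justifies differentiation term by term.

Call a random matrix stationary if its law is invariant under a common shift of both indices. For such a matrix define

$$\|M\|_*=\Big(E\sum_{s\ne0}M_{0s}^4\Big)^{1/4}.$$

Stationarity gives $\|M^\top\|_*=\|M\|_*$, and $EM$ is a Toeplitz matrix.

**Lemma 2.** *Let $M,N$ be jointly stationary. Suppose $M$ has zero diagonal and all rows and columns of $N$ have norm at most $r$. Then both*

$$E\sum_s\Big(\sum_uM_{0u}^2N_{us}^2\Big)^2\quad\text{and}\quad E\sum_s\Big(\sum_uN_{0u}^2M_{us}^2\Big)^2$$

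*are at most $r^4\|M\|_*^4$.*

*Proof.* The matrix $(N_{us}^2)$ has row and column sums at most $r^2$, so its operator norm is at most $r^2$. This proves the first bound. By stationarity the second expression equals $E\sum_t(\sum_uN_{tu}^2M_{u0}^2)^2$, and the same argument applies. ∎

A tilde denotes evaluation at $\tilde Z=\tau Z+\sqrt{1-\tau^2}\,W$. Define

$$\Gamma=\Gamma^\tau=J\Phi\tilde\Phi\tilde J^\top.$$

Its rows and columns have norm at most $CB$. Put

$$\alpha_k=\|J^{(k)}\|_*,\qquad\alpha=\|J\|_*,\qquad\gamma=\sup_{0\le\tau\le1}\|\Gamma^\tau\|_*,\qquad Q=\alpha\gamma+\alpha^2+\gamma^2/B.$$

The next lemma bounds the relevant covariances by products of two of these quantities. Causality keeps the large entry $\Gamma_{00}$ out of the bounds.

**Lemma 3.** *Let $f\in C^1$ with $\|f'\|_\infty\le1$. Then*

$$\Big[\sum_s\operatorname{Cov}^2\{f(U_0),J^{(k)}_{0s}\}\Big]^{1/2}\le A\gamma\sum_{i<k}\rho^{k-1-i}\alpha_i. \tag{5.5}$$

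*For $|a|\le\rho/B$, let $N=I+(D-aI)J$ and $F=J\Phi\tilde\Phi\tilde N^\top$. Then, for every $\tau$,*

$$\Big[\sum_{s<0}\operatorname{Cov}^2\{f(U_0),F_{0s}\}\Big]^{1/2}\le CQ. \tag{5.6}$$

*Proof.* Apply (5.3) in $Z$, conditionally on $W$. For a functional $V(Z,W)$ it gives

$$\operatorname{Cov}\{f(U_0),V\}=\int_0^1E\{f'(U_0^\sharp)\,\dot V\}\,d\sigma. \tag{5.7}$$

Here $\sharp$ denotes evaluation at a copy $Z^\sharp$ that has correlation $\sigma$ with $Z$ and is independent of $W$. The dot is the derivative as $Z$ moves in the direction $v=\nabla U_0(Z^\sharp)$. In this direction,

$$v_u=(J^\sharp\Phi^\sharp)_{0u},\qquad \dot U_u=(J\Phi\Phi^\sharp J^{\sharp\top})_{u0},\qquad \dot{\tilde U}_u=\tau(\tilde J\tilde\Phi\Phi^\sharp J^{\sharp\top})_{u0}.$$

The last two matrices have the laws of $\Gamma^\sigma$ and $\Gamma^{\sigma\tau}$. Therefore

$$E\sum_{u<0}v_u^4\le A^4\alpha^4,\qquad E\sum_{u<0}\dot U_u^4\le\gamma^4,\qquad E\sum_{u<0}\dot{\tilde U}_u^4\le\gamma^4. \tag{5.8}$$

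We have $|\dot D_{uu}|\le(A/B)|\dot U_u|$ and

$$\dot J^{(k)}=\sum_{i+j=k-1}J^{(i)}\dot DJ^{(j)}. \tag{5.9}$$

Row $0$ of the $(i,j)$ term has norm at most $A\rho^j\{\sum_{u<0}(J^{(i)}_{0u}\dot U_u)^2\}^{1/2}$. By Cauchy–Schwarz and (5.8), its expected norm is at most $A\rho^j\alpha_i\gamma$. Now (5.7) and Minkowski's inequality prove (5.5).

Next, $\dot J=J\dot DJ$ and $\dot N=N\dot DJ$, so

$$\dot F=\big\{J\dot DJ\Phi\tilde\Phi+J(\Phi\tilde\Phi)^{\textstyle\cdot}+\Gamma\dot{\tilde D}\big\}\tilde N^\top .$$

Since $\|\tilde N\|\le C$, the first two terms contribute at most $C\alpha\gamma$ and $C\alpha^2$ to the expected norm of row $0$. The $(0,s)$ entry of the third is

$$\sum_{u\le s}\Gamma_{0u}\dot{\tilde D}_{uu}\tilde N_{su}.$$

For $s<0$, only $u<0$ occurs. These entries therefore have expected Euclidean norm at most $C\gamma^2/B$. This proves (5.6). ∎

**Lemma 4.** *There is a constant $\gamma_0>0$ such that $\gamma\le\gamma_0$ implies $\alpha\le C\kappa$.*

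*Proof.* Put $y_k=\rho^{-k}\alpha_k$. We bound the fluctuation and the mean of $J^{(k)}$ separately.

The derivative of $Z\mapsto(g'(U_u))_u$ has operator norm at most $C$. By the product rule (5.9),

$$\|\nabla J^{(k)}_{0s}\|_2\le C\sum_{i+j=k-1}\Big\{\sum_u(J^{(i)}_{0u}J^{(j)}_{us})^2\Big\}^{1/2}.$$

Apply (5.2) with $r=4$ and sum over $s$. In each term use Lemma 2, taking $M$ to be the factor with the *smaller* superscript. This gives

$$\|J^{(k)}-EJ^{(k)}\|_*\le C\rho^k\sum_{i\le(k-1)/2}y_i. \tag{5.10}$$

For the mean, put $\mu=Eg'(U_0)$. Then

$$EJ^{(k)}=\mu\Theta\,EJ^{(k-1)}+\Theta\,E\{(D-\mu I)J^{(k-1)}\}.$$

Let $e_k$ be the Euclidean norm of a row of the Toeplitz matrix $EJ^{(k)}-\mu^k\Theta^{k+1}$. We have $e_0=0$. Applying (5.5) to $f=Bg'/A$ gives

$$e_k\le\rho e_{k-1}+C\gamma\rho^k\sum_{i<k}y_i,\qquad\text{so}\qquad e_k\le C\gamma\rho^k\sum_{i<k}(k-i)y_i .$$

Let $\omega=\rho^{-1/2}$. By (2.1), $|\mu|^k\|\theta^{*(k+1)}\|_4\le\rho^k\omega^k\kappa$. Combining this with (5.10) and the bound on $e_k$,

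$$y_k\le\kappa\omega^k+C\sum_{i\le(k-1)/2}y_i+C\gamma\sum_{i<k}(k-i)y_i. \tag{5.11}$$

Choose $k_0$ so that $Ck\omega^{-k/2}\le1/3$ for $k>k_0$. Choose $\gamma_0\le1$ so that $C\gamma_0\sum_{d\ge1}d\omega^{-d}\le1/3$.

Finitely many applications of (5.11) give a constant $C'\ge3$ with $y_k\le C'\kappa\omega^k$ for $k\le k_0$. For $k>k_0$ the same bound follows by induction, because each of the three terms in (5.11) is at most one third of it. Hence

$$\alpha\le\sum_k\rho^ky_k\le C'\kappa/(1-\sqrt\rho).\qquad∎$$

**Lemma 5.** *If $c_0$ is small enough and $B\kappa\le c_0$, then $\alpha\le C\kappa$ and $\gamma\le CB\kappa$. In particular, $Q\le CB\kappa^2$. Also, $\operatorname{Var}\Gamma^\tau_{00}\le CQ^2$ for every $\tau$.*

*Proof.* Differentiation in $(Z,W)$ gives

$$d\Gamma=J(dD)\Gamma+J\,d(\Phi\tilde\Phi)\tilde J^\top+\Gamma(d\tilde D)\tilde J^\top.$$

The three diagonal sequences have derivatives of operator norm at most $C$. Therefore

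$$\|\nabla\Gamma_{0s}\|_2^2\le C\sum_u\big(J_{0u}^2\Gamma_{us}^2+J_{0u}^2\tilde J_{su}^2+\Gamma_{0u}^2\tilde J_{su}^2\big).$$

For $s=0$ only $u<0$ contributes, so $\operatorname{Var}\Gamma_{00}\le C(\alpha^2\gamma^2+\alpha^4)\le CQ^2$. For general $s$, (5.2) and Lemma 2 give

$$\|\Gamma-E\Gamma\|_*\le CB\alpha. \tag{5.12}$$

Take $a=\mu$ in Lemma 3, and let $\Psi=(I-\mu\Theta)^{-1}\Theta$ be convolution by $\psi_\mu$. The identity $J=\Theta+\Theta DJ$ gives $J=\Psi N$. Thus

$$E\Gamma=\Psi M\Psi^\top,\qquad M=E(N\Phi\tilde\Phi\tilde N^\top).$$

The matrix $M$ is Toeplitz, and $|M_{00}|\le C$. It is symmetric because $(Z,\tilde Z)$ is exchangeable. For $s<0$ we have $\tilde N_{s0}=0$, and hence

$$M_{0s}=\operatorname{Cov}\{g'(U_0),F_{0s}\}.$$

By (5.6), the off-diagonal part of a row of $M$ has norm at most $CQ/B$. Since $\|\Psi\|\le CB$ and $\|\Psi\Psi^\top\|_*\le B\kappa$, we get $\|E\Gamma\|_*\le C(B\kappa+BQ)$. Together with (5.12),

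$$\gamma\le C\{B\kappa+B\alpha+(\gamma+B\alpha)^2\}.$$

If $B\kappa\le1$ and $\gamma\le\gamma_0$, Lemma 4 reduces this to $\gamma\le C_3(B\kappa+\gamma^2)$. With $\gamma_1=\min\{\gamma_0,1/(2C_3)\}$, we conclude that

$$\gamma\le\gamma_1\quad\Longrightarrow\quad\gamma\le2C_3B\kappa. \tag{5.13}$$

To remove the premise, replace $g$ by $\zeta g$ for $0\le\zeta\le1$. This preserves (A1) and $\kappa$. At $\zeta=0$ we have $J=\Theta$ and $M$ is diagonal, so $\gamma(0)\le CB\kappa$.

The function $\gamma(\zeta)$ is continuous. Indeed, the fixed point in Lemma 1 is continuous in $L^2$ as a function of $\zeta$. The series $\Gamma=\sum_{k,l}J^{(k)}\Phi\tilde\Phi\tilde J^{(l)\top}$ converges uniformly in operator norm. Row $0$ of each term has finitely many nonzero entries, each a polynomial in bounded variables that are $L^2$-continuous in $\zeta$. This gives continuity uniformly in $\tau$.

For small $c_0$, both $\gamma(0)$ and $2C_3B\kappa$ are below $\gamma_1$. By (5.13), $\gamma(\zeta)$ can never equal $\gamma_1$. Hence $\gamma(1)\le2C_3B\kappa$, and Lemma 4 bounds $\alpha$. ∎

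### 5.3 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $a=0$ in Lemma 3, so that $N=K$. By (5.3), for $s<0$,

$$\operatorname{Cov}\{h(U_0),X_s\}-Eh'(U_0)\operatorname{Cov}(U_0,X_s)=\int_0^1\operatorname{Cov}\{h'(U_0),F_{0s}\}\,d\tau .$$

The first claim follows from (5.6) and Lemma 5.

Likewise, for $f\in C^1$ with $\|f'\|_\infty\le1$,

$$\big|\operatorname{Cov}\{f(U_0),U_0\}-\operatorname{Var}(U_0)Ef'(U_0)\big|=\Big|\int_0^1\operatorname{Cov}\{f'(U_0),\Gamma^\tau_{00}\}\,d\tau\Big|\le CQ .$$

By Stein's bound [16, Theorem 3.3.1], the total variation distance is at most $2/\operatorname{Var}(U_0)$ times the supremum of the left side. The variance is bounded below by (5.4). ∎

*Proof of Corollary 1.* By (5.4), $\|\Sigma^{-1}\|\le C$. For the first part take $h(u)=ET\{g(u)+\varepsilon_0\}$. Then $Eh'(U_0)=\mu_T$ and $\|h''\|_\infty\le C/B$. Since $\varepsilon_0$ is independent of the past, Theorem 1 gives

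$$\big\|\operatorname{Cov}\{\mathbf x_0,T(X_0)-\mu_TU_0\}\big\|_2\le C\kappa^2. \tag{5.14}$$

Multiplying by $\Sigma^{-1}$ proves the claim.

For the second part, let $f_\varepsilon$ and $f_X$ be the densities of $\varepsilon_0$ and $X_0$. Put $h_y(u)=f_\varepsilon\{y-g(u)\}/f_X(y)$. Then

$$\operatorname{Cov}\{\mathbf x_0,h_y(U_0)\}=E(\mathbf x_0\mid X_0=y)-E\mathbf x_0.$$

Boundedness of $g$ gives $\|h_y''\|_\infty\le Ce^{C|y|}/B$. Apply Theorem 1 with $c(y)=Eh_y'(U_0)$, square, and integrate against $f_X$. ∎

### 5.4 Proof of Theorem 2

In this subsection constants may also depend on $B$. Theorem 1 shows that (b) implies (a).

We first note that

$$\sup_a\|\psi_a\|_\infty\to0\quad\Longrightarrow\quad\|\theta^{*k}\|_\infty\to0\ \text{ for each }k. \tag{5.15}$$

Indeed, suppose the conclusion holds for all powers below $k$. The series for $\psi_a$ gives $a^{k-1}\|\theta^{*k}\|_\infty\le o(1)+C_ka^k$ for each small $a>0$. Take the upper limit, and then let $a\to0$.

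Now use $\|\theta^{*k}\|_2\le B^{k-1}$, $\|R_a\|_2\le C$ and $\|v\|_4^2\le\|v\|_2\|v\|_\infty$. With (5.15), these show that (c) implies (b). It remains to derive (c) from (a).

For $|a|\le\rho/B$, put $V_t=X_t-aU_t$. This is a causal filter of $X$ with gain at most $2$. Hence

$$\sum_{j\ge1}\operatorname{Cov}^2\{h(U_0)-cU_0,V_{-j}\}\le4L(h,c)^2. \tag{5.16}$$

*Step 1: impulse responses.* Take $g(u)=au$, the skewed innovations of Remark 3, and $h(u)=u^2/2$. Then $V=\varepsilon$ and $U=\psi_a*\varepsilon$. The covariance in (5.16) is

$$\tfrac12\psi_{a,j}^2E\varepsilon_0^3-c\,\psi_{a,j}E\varepsilon_0^2.$$

Thus (a) implies

$$\sup_a\min_c\sum_j\psi_{a,j}^2(\psi_{a,j}-c)^2\to0. \tag{5.17}$$

Suppose that, along a subsequence and for some choices of $a$, an entry of $\psi=\psi_a$ stays away from zero. The minimizing $c$ in (5.17) is within $o(1)$ of that entry. Since $|y(y-c)|\ge\frac12|c|\operatorname{dist}(y,\{0,c\})$, we have

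$$\psi=c\mathbf 1_I+o(1)\quad\text{in }\ell^2$$

for a finite nonempty set $I$ of positive integers. Let $j_*=\max I$.

For a small fixed $\eta>0$, choose $a'=a\pm\eta$ in the permitted interval. Then $\psi_{a'}=\psi\pm\eta\,\psi*\psi+O(\eta^2)$ in $\ell^2$, so

$$\psi_{a',j_*}=c+O(\eta)+o(1),\qquad\psi_{a',2j_*}=\pm\eta c^2+O(\eta^2)+o(1).$$

For small $\eta$, these two entries stay away from zero and from each other. This contradicts (5.17). Hence $\sup_a\|\psi_a\|_\infty\to0$. By (5.15), also $\sup_a\|\psi_a*\psi_a\|_\infty\to0$.

*Step 2: autocorrelations.* Suppose that $|R_a(j)|$ stays away from zero along a subsequence, for some choices of $a$ and $j\ge1$. As $R_a(j)$ is uniformly Lipschitz in $a$, we may assume $|a|\le\rho/B-\eta_0$ for a fixed $\eta_0>0$. For fixed $0<\eta\le\eta_0$, take standard normal innovations and

$$g(u)=au+\eta\cos u,\qquad h(u)=\cos u.$$

Let $c$ minimize $L(h,c)$. It is bounded by (5.4).

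Now $V_t=\varepsilon_t+\eta\cos U_t$ and $U=\psi_a*V$. Thus $\|U_t-G_t\|_{L^2}\le C\eta$, where $G=\psi_a*\varepsilon$ is centered Gaussian with autocovariance $R_a$. We have

$$\operatorname{Cov}(\cos G_0-cG_0,\cos G_{-j})=e^{-R_a(0)}\{\cosh R_a(j)-1\}\ge c'>0.$$

Gaussian integration by parts therefore gives

$$\operatorname{Cov}(\cos U_0-cU_0,V_{-j})\ge c'\eta-C\eta^2-CE|J_{0,-j}|.$$

Let $\Psi$ be convolution by $\psi_a$. The identity $J=\Psi+\Psi(D-aI)J$ yields

$$J=\Psi-\eta\Psi\operatorname{diag}(\sin U_t)\Psi+O(\eta^2)$$

in operator norm. The $(0,-j)$ entry of $\Psi\operatorname{diag}(\sin U_t)\Psi$ has mean $(\psi_a*\psi_a)_jE\sin U_0=o(1)$. By (5.2), its variance is at most $C\|\psi_a\|_\infty^2=o(1)$. Hence $E|J_{0,-j}|\le C\eta^2+o(1)$.

For small $\eta$, the covariance with $V_{-j}$ therefore stays positive. This contradicts (a) and (5.16). ∎

### 5.5 Proof of Theorem 3

We may take $w_j\ge0$. For $k\ge1$ and $l\ge0$, let $\theta^{k,l}$ be the Fourier coefficient sequence of $\theta^k\bar\theta^{\,l}$ on the unit circle. Since $R_a=\sum_{k,l\ge1}a^{k+l-2}\theta^{k,l}$,

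$$\kappa\le C\sup_{k\ge1,\,l\ge0}B^{1-k-l}\|\theta^{k,l}\|_*. \tag{5.18}$$

Put $d=k+l$. The coefficient $\theta^{k,l}_s$ is the sum of $\theta_{j_1}\cdots\theta_{j_d}$ over indices satisfying

$$j_1+\dots+j_k-j_{k+1}-\dots-j_d=s.$$

In its second moment, only terms whose $2d$ indices can be matched in equal pairs survive. There are $(2d-1)!!\le d^d$ pairings.

For a given pairing, drop the constraint on the second group of $d$ indices. The resulting sum is $P\{\ell(I_1,\dots,I_d)=s\}$, where $\ell$ is an integer linear form and the $I_i$ are independent with law $(w_j^2)$. If $\ell$ is identically zero, this probability vanishes for $s\ne0$. Otherwise the law of $\ell$ is a convolution with a dilate of $(w_j^2)$, so its $\ell^2$ norm is at most $\|w\|_4^2$. Consequently,

$$\Big[\sum_{s\ne0}\{E(\theta^{k,l}_s)^2\}^2\Big]^{1/2}\le d^d\|w\|_4^2 .$$

Bonami's inequality [17, Chapter 9] states that $\|f\|_{L^4}\le3^{d/2}\|f\|_{L^2}$ for polynomials of degree at most $d$ in fair signs. It follows that

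$$(E\|\theta^{k,l}\|_*^4)^{1/4}\le(3d)^{d/2}\|w\|_4.$$

Let $d_0=\lceil\log_2p\rceil$, and take $C_1$ so large that $B\ge2\sqrt{3d_0}$. The terms of (5.18) with $d\le d_0$ have a sum whose $L^4$ norm is at most

$$\sum_dd\sqrt{3d}\,2^{1-d}\|w\|_4\le C\|w\|_4.$$

By Markov's inequality, this sum is at most $Ct\|w\|_4$ with probability at least $1-t^{-4}$.

The Salem–Zygmund inequality [10, Chapter 6] shows that, for large $C_1$, the gain is at most $B/2$ with probability at least $1-p^{-1}$. On that event $\|\theta^{k,l}\|_2\le(B/2)^{d-1}$. Each term with $d>d_0$ is then at most $2^{1-d}\le p^{-1}\le\|w\|_4$. ∎

### 5.6 Proof of Theorem 4 and Corollary 2

We use the following theorem of Krahmer, Mendelson and Rauhut [11, Theorem 4.1]. Let $H$ consist of $m$ fixed rows of the $n\times n$ circulant matrix generated by a standard Gaussian vector. If $\delta,\eta\in(0,1)$, $2\le s\le n$ and

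$$m\ge C\delta^{-2}s\max\{\log^2s\,\log^2n,\ \log(1/\eta)\},$$

then, with probability at least $1-\eta$, we have $|m^{-1}\|Hu\|_2^2-1|\le\delta$ for all $s$-sparse unit vectors $u$.

Let $\hat\Sigma$ be the sample covariance matrix of $\mathbf x_{p+1},\dots,\mathbf x_n$, with divisor $m$.

**Lemma 6.** *If $s\ge1$ is an integer and $s\log^4n=o(m)$, then, with probability tending to one,*

$$u^\top\hat\Sigma u\ge C^{-1}\|u\|_2^2\quad\text{whenever}\quad\|u\|_1\le\sqrt s\,\|u\|_2.$$

*Proof.* Let $Y=(X_t-EX_t)_{t=1}^n$. Define the symmetric matrix $M_u$ by

$$y^\top M_uy=\frac1m\sum_{t=p+1}^n\Big(\sum_ju_jy_{t-j}\Big)^2.$$

Suprema below are over $2s$-sparse unit vectors. Let $G,G'$ be independent standard Gaussian vectors, independent of $Z$.

Given $Z$, the vector $\nabla Y(Z)W$ is Gaussian with covariance at most $CI$. The expectation of any seminorm of it is therefore at most $C$ times that for $G$. Two applications of (5.1) give

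$$E\sup_u|Y^\top M_uY-u^\top\Sigma u|\le CE\sup_u|Y^\top M_uG|\le CE\sup_u|G'^\top M_uG|. \tag{5.19}$$

With $G_\pm=(G\pm G')/\sqrt2$,

$$2G'^\top M_uG=(G_+^\top M_uG_+-1)-(G_-^\top M_uG_--1).$$

By the cited theorem, the last supremum in (5.19), say $S_n$, tends to zero in probability. It is a seminorm in each Gaussian vector. Using the equivalence of first and second moments of Gaussian seminorms twice gives $ES_n^2\le C(ES_n)^2$. The Paley–Zygmund inequality then shows that $ES_n\to0$.

A unit vector with $\ell^1$ norm at most $\sqrt s$ lies in twice the convex hull of the $s$-sparse unit vectors. Thus $Y^\top M_uY-u^\top\Sigma u=o_P(1)$ uniformly over such vectors.

Finally, by (5.2) and a union bound, all $p$ column means deviate from $EX_0$ by $O_P(\sqrt{\log n/m})$. Centering at the sample means changes the quadratic form by $O_P(s\log n/m)=o_P(1)$. Now apply (5.4). ∎

*Proof of Theorem 4.* Let $e_t$ be $T(X_t)-\mu_TU_t$ minus its mean. Since $|\mu_T|\le\rho/B$, the derivative of $(e_t)$ has operator norm at most $C$.

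For $2\le r\le m$, (5.2) shows that the Euclidean norm of any $m$ consecutive values of $e$ or $Y$ has $L^r$ norm at most $C\sqrt m$. A second application gives

$$\Big\|\frac1m\sum_{t=p+1}^ne_tY_{t-j}-\operatorname{Cov}(e_0,X_{-j})\Big\|_{L^r}\le C\sqrt{r/m}.$$

Take $r=\log n$ and use Markov's inequality with a union bound over $j$. Products of sample means are $O_P(\log n/m)=o_P(\lambda)$. Hence, with probability tending to one, the sample covariance of $e_t$ and $\mathbf x_t$ is within $\lambda/2$ of its population value in every coordinate. By (5.14), that population value has Euclidean norm at most $C\kappa^2$.

Put $u=\hat b-\mu_T\theta$. Comparing the objective (2.2) at $\hat b$ and at $\mu_T\theta$ gives

$$\tfrac12u^\top\hat\Sigma u+\tfrac\lambda2\|u\|_1\le(C\kappa^2+2\lambda\sqrt q)\|u\|_2.$$

In particular, $\|u\|_1\le\sqrt s\,\|u\|_2$ for a deterministic integer $s\le C(q+\kappa^4/\lambda^2)$. Lemma 6 applies and yields the stated bound. ∎

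*Proof of Corollary 2.* The assumptions give $B\kappa\to0$ and $\kappa^4\log^3n\to0$, so Theorem 4 applies. With $u=\hat b-\mu_T\theta$,

$$\min_\pm\|\hat\theta\pm\theta\|_2\le2\|u\|_2/|\mu_T|.$$

Pair each missed active lag $j$ with a selected inactive lag $i$. Then $u_i^2+u_j^2\ge\mu_T^2/(2q)$. The missed fraction is therefore at most $2\|u\|_2^2/\mu_T^2$. This proves the first part.

For the second part, let $r=\lfloor q/2\rfloor$ and $0<\delta<1/4$. Give the first $r$ lags magnitude $\sqrt{(1-\delta^2)/r}$, and give $r$ of the other lags magnitude $\delta/\sqrt r$. By Theorem 3 and averaging, we can fix the first $r$ signs so that at least half of the $2^r\binom{p-r}r$ signed choices of the second block belong to $\mathcal F$.

At most $4^r\binom p{\lfloor r/2\rfloor}$ choices share at least half their support with a given one. Since $q\le p^{1-c}$, greedy selection gives at least $\exp(c'q\log p)$ filters in $\mathcal F$. Their pairwise distances, also up to sign, lie between $\delta$ and $2\delta$.

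Take the link $\rho u/B$ and standard normal innovations. The observations are then Gaussian, with spectral densities bounded above and below. Any two of these densities differ by at most $C\delta/B$ in $L^2$. The Kullback–Leibler divergence is bounded by $C$ times the squared Frobenius distance of the covariance matrices, and hence by $Cn\delta^2/B^2$.

Choose $\delta$ to be a small multiple of $B\sqrt{q\log p/n}$, which tends to zero. Fano's inequality shows that every estimator has error at least $\delta/2$ with probability at least $1/2$ for one of these filters. In the stated range, $m\asymp n$, $\log p\asymp\log n$ and $q^{-1/2}\le\sqrt{q/n}$. The upper and lower bounds therefore have the same order. ∎

## 6 Conclusion

Time irreversibility does not rule out inverse regression for long-lag autoregressions. For stable filters of bounded gain, the linearity condition holds asymptotically exactly when feedback produces no echo. Most long filters are free of echoes, and for them a convex linear fit recovers the index without estimating the link, with lags extending over almost the whole record.

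For a fixed short filter the bias generally persists, so the objection in [20, 23] remains valid there. The results also leave three questions open: exact rather than almost complete lag selection, links for which first-moment methods have no signal, and bounded links outside the small-gain region.
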